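# Limits of Multi-Resolution Medium Access Control on Networks with Perfect Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-resolution schedule, a station with resolution $l$ transmits in one of $2^l$ equal slots of each cycle. Hui, Guo and Berry showed that if the square of the network is chordal, then collision-free broadcast is possible with resolution $\lceil\log_2\omega_r\rceil$ at each station $r$, where $\omega_r$ is the size of the largest clique of the square containing $r$. It is shown here that this rule does not extend to perfect squares, even approximately. For every $b$, a network (a general graph, with no geometric restriction) is constructed on which $b$ extra bits per station do not suffice, although its square is perfect and has no chordless cycle of five or more vertices. Time-sharing achieves the rates $1/\omega_r$ on such networks, but no fixed fraction of these rates can be guaranteed with a bounded number of transmissions per cycle. For multicast in which some stations may only listen, the worst-case number of extra bits over perfect conflict graphs with clique number at most $w$ lies between $(1-o(1))\log_2\log_2\log_2 w$ and $\log_2\log_2 w+O(1)$.

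## I. Introduction

A time-division schedule with a single slot length must be dimensioned for the most crowded neighborhood of a wireless network, and so wastes much of the cycle elsewhere. Hui, Guo and Berry [1] address this with *multiple resolutions*. Station $r$ divides the cycle into $2^{l_r}$ slots and transmits in one of them, and $l_r$ depends on how crowded the surroundings of $r$ are. Their protocols search for a collision-free configuration in a distributed manner. The resolutions must therefore be fine enough for such a configuration to exist.

For broadcast on a network $G$, two stations conflict if they are adjacent in the square $G^2$. Let $\omega_r$ be the size of the largest clique of $G^2$ containing $r$. It is proved in [1, Theorem 4] that the *clique rule*

$$l_r=\lceil\log_2\omega_r\rceil \tag{1}$$

is feasible when $G^2$ is chordal. This includes one-dimensional networks. It is also observed in [1] that (1) fails on some other networks, and suggested that it should nevertheless work on many of them.

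This paper studies how far the clique rule can be extended if every station is allowed a constant number of extra bits. On general networks this fails for lack of colors, since the chromatic number of a square can exceed its clique number by an unbounded factor [2]. The natural candidates are networks with *perfect* squares, where this obstacle is absent. On such a network, the stations that share any one resolution can be scheduled according to (1). Moreover, Kelly and Postle [3, Theorem 1.7] proved that all stations can simultaneously be given a fraction $1/\omega_r$ of the cycle, if their transmissions may be split arbitrarily. We show that no constant number of extra bits suffices for these networks.

Earlier work gives upper bounds of two kinds. Amir *et al.* [4] showed, in the equivalent language of periodic schedules, that $\lceil\log_2(1+d)\rceil$ bits suffice for a station with $d$ conflicts. Their lower bound concerns only schedules that activate one color class at a time. Alternatively, as in interval coloring [5], each slot length can be given its own portion of the cycle, at a cost that grows with the number of lengths. To our knowledge, no lower bound ruling out a constant number of extra bits for perfect graphs was known.

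Our construction borrows several ideas. The use of a few short slots to obstruct many long ones comes from Robson's lower bound for storage allocation [6]. His blocks all conflict with one another, which leads to chordal graphs and so cannot defeat (1). Unfolding an adversary's choices into one graph follows Krawczyk and Walczak [7]. Charbit *et al.* [8] glued cobipartite graphs along cliques to obtain perfect graphs that are hard to color in a different sense, and our proof of perfection uses the same two ingredients. The new step is to force stations that do *not* conflict to transmit far apart in time, without destroying perfection.

The contributions are the following.

1. In Section III, we construct for every $b$ a broadcast network on which $b$ extra bits do not suffice. Its square is perfect, and every cycle of at least *five* vertices in the square has a chord. If "five" is replaced by "four," no extra bit is needed [1].
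2. In Section IV, we consider multicast in which some stations may only listen. Over perfect conflict graphs with clique number at most $w$, the worst case needs at least $(1-o(1))\log_2\log_2\log_2w$ extra bits. The corresponding upper bound is $\log_2\log_2w+O(1)$, and the gap remains open.
3. In Section V, we show that the broadcast result persists with arbitrary slot boundaries and any bounded number of slots per station.

These results concern the existence of schedules, so they apply to all protocols, including centralized ones. As in the system model of [1], the network may be any graph.

## II. System Model

A network is a finite undirected graph $G$ whose vertices are stations and whose edges are links. Station $r$ sends to a set $D_r$ of its neighbors. The *conflict graph* has a vertex for each station with $D_r\neq\emptyset$. Two such stations are adjacent if one of them is, or is linked to, an intended receiver of the other. For broadcast on a connected network, $D_r$ is the set of all neighbors of $r$. The conflict graph is then $G^2$, which joins stations at distance one or two. In all cases, $\omega_r$ is the size of the largest clique of the conflict graph containing $r$.

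We identify the cycle with $[0,1)$ and write $\lambda$ for length. The state of station $r$ is a binary string of length $l_r$, which names a slot $[a2^{-l_r},(a+1)2^{-l_r})$. A configuration is *collision-free* if conflicting stations have disjoint slots, that is, if neither state is a prefix of the other. We say that *$b$ extra bits suffice* if there is a collision-free configuration with

$$l_r\le\lceil\log_2\omega_r\rceil+b\qquad\text{for all }r. \tag{2}$$

Appending bits to a state only shrinks its slot, so it preserves freedom from collisions.

A graph is *perfect* if every induced subgraph has chromatic number equal to its clique number. A *long hole* is a chordless cycle of at least five vertices. A graph is *weakly chordal* if neither it nor its complement contains a long hole [9].

A *clique cutset* is a clique, possibly empty, whose removal leaves a disconnected graph. A vertex $u$ is *dominated* if some other vertex, not adjacent to $u$, is adjacent to every neighbor of $u$.

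We use three standard facts about a minimal imperfect graph [10]. It has no clique cutset, because colorings can be matched along a clique. It has no dominated vertex, because that vertex could copy the color of its dominator. It is not the union of two cliques, by König's theorem.

## III. Broadcast in Networks with Perfect Squares

### A. Determining the number of extra bits

For comparison, we first record the upper bound given by the standard method of separating the slot lengths [5].

**Theorem 1.** *If the conflict graph is perfect and has clique number at most $w$, where $w\ge2$, then $\lceil\log_2\lceil\log_2w\rceil\rceil$ extra bits suffice.*

*Proof:* Stations with $\omega_r=1$ have no conflicts. Let $L=\lceil\log_2w\rceil$. For $1\le\ell\le L$, the stations with $\lceil\log_2\omega_r\rceil=\ell$ induce a perfect graph with clique number at most $2^\ell$. Color it properly with strings of $\ell$ bits. In front of each such string, write the number $\ell-1$ using $\lceil\log_2L\rceil$ bits. The resulting configuration is collision-free. ∎

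The main result is that the number of extra bits cannot be made independent of $w$.

**Theorem 2.** *For every integer $b\ge0$, there is a connected network $G$ such that $G^2$ is perfect and has no long hole, but $b$ extra bits do not suffice for broadcast on $G$.*

The idea is as follows. A short slot obstructs every long slot containing it. If the obstructing stations all conflict, they form a large clique, and (1) compensates by refining the resolution. We therefore use *teams* of stations that do not conflict with each other. A team adds only one to the size of a clique, but it obstructs many slots if its members are spread over the cycle.

To spread them, we keep only teams whose newest members lie in one small sector of the cycle, and give each of these teams another member. The new members conflict with each other, and most of them do not fit in the sectors used so far. Since the choice of teams depends on the schedule, the graph contains a branch for each possible choice.

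### B. Constructing the conflicts

Fix $b$ and set

$$q=2^{b+2},\qquad M=2q(b+5),\qquad D=2^{\lceil\log_2(8qM)\rceil},$$
$$g=4D,\qquad T=qg^M,\qquad N=TM+1.$$

The construction has *steps* $1,\dots,N$. The first $TM$ steps are divided into $T$ consecutive *rounds* of $M$ steps each. For $i<N$, let $i^+=M\lceil i/M\rceil+1$ be the first step after the round containing $i$.

The choices available at a step are described by a family of subsets of $[k]=\{1,\dots,k\}$. Call a family $\mathcal F$ of sets of size at most $m$ *$(m,Q)$-rich* if the following holds. For every coloring of $[k]$ with at most $Q$ colors, there is an *exceptional set* $E$ with $|E|\le k/8$ such that every $Y\subseteq[k]\setminus E$ with $|Y|\le m$ has a color-preserving bijection onto some $X\in\mathcal F$. For example, the family of all sets of size at most $m$ is rich, with $E=\emptyset$.

The construction takes powers of two $k_1,\dots,k_N$ and families $\mathcal F_1,\dots,\mathcal F_{N-1}$. Writing $Q_i=(qk_{i^+})^M$, we require $k_N=T$ and, for every $i<N$:

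- **(C1)** $k_i\ge gk_{i+1}$.
- **(C2)** If $M$ does not divide $i$, then $k_i=gk_{i+1}$ or $k_{i+1}\ge Q_i$.
- **(C3)** $\mathcal F_i$ is a $(k_{i+1},Q_i)$-rich family on $[k_i]$.

Specific choices are made in Sections III-D and IV.

We now build a rooted tree whose root has depth $1$. The stations created along the way are called *terminals*. Each node of the tree holds disjoint *teams*, where a team is a list of at most $M$ terminals in order of creation. A node at depth $i$ holds $k_i$ *active* teams, numbered by $[k_i]$. It also holds possibly overlapping sets $\mathcal B_i,\dots,\mathcal B_N$ of other teams. The teams in $\mathcal B_j$ are the *guards for step $j$*.

1. The root has no guards. Each of its $k_1$ active teams consists of one new terminal.
2. Suppose $i<N$ and $M$ does not divide $i$. A node at depth $i$ has one child for each $X\in\mathcal F_i$ with $|X|=k_{i+1}$. The active teams of that child are the teams in $X$, each extended by one new terminal. The sets $\mathcal B_j$ for $j>i$ are unchanged.
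3. Suppose $M$ divides $i$. A node at depth $i$ has one child for each sequence $(X_{i+1},\dots,X_N)$ with $|X_j|\le k_j/T$ and $\bigcup_jX_j\in\mathcal F_i$. In that child, the teams in $X_j$ are added to $\mathcal B_j$ for each $j>i$. Each of the $k_{i+1}$ active teams of the child consists of one new terminal.

In both cases, a child drops every team that is neither active there nor a guard for some step $j>i$. Different nodes create different terminals. A terminal created at depth $i$ is a *step-$i$ terminal*.

Let $H$ be the graph on all terminals in which two terminals are adjacent if they belong to different teams at some node.

The nodes where a terminal is present form a subtree, rooted at the node that creates it. Teams never split or merge. Hence two terminals that are teammates at one node are teammates wherever both are present, and they are not adjacent in $H$.

Each round adds at most $k_j/T$ teams to $\mathcal B_j$, so $|\mathcal B_j|\le k_j$. By (C1), a node at depth $i$ holds at most $k_i+\sum_{j\ge i}k_j\le3k_i$ teams. The subtrees of the members of a clique intersect pairwise, so they have a common node, where these members belong to distinct teams. Therefore

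$$\text{a clique of $H$ containing a step-$i$ terminal has size at most }3k_i. \tag{3}$$

### C. Nonexistence of collision-free configurations

Divide the cycle into $qk_i$ equal slots, called *$i$-cells*. Also divide it into $D$ equal *sectors*. All these numbers are powers of two, and $qk_N\ge D$. Thus every $i$-cell lies in one $j$-cell for each $j\ge i$, and in one sector.

**Lemma 1.** *Under (C1)–(C3), one cannot assign an $i$-cell to every step-$i$ terminal, for all $i$, so that terminals adjacent in $H$ receive disjoint cells.*

*Proof:* Suppose such an assignment exists. Say that a terminal *lies in* a set if its cell is contained in that set. We follow one path down the tree.

At the current node, call a $j$-cell *open* if no member of a team in $\mathcal B_j$ lies in it. The $k_i$ terminals created at a node of depth $i$ are adjacent to each other and to all members of its guards. So they occupy distinct open $i$-cells.

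*The invariant between rounds.* We maintain a finite union of intervals $R\subseteq[0,1)$. After $\tau$ rounds, we are at depth $\tau M+1$, we have $\lambda(R)=\tau/T$, and

$$\Phi_j:=\sum_{\text{open $j$-cells }I}\exp\bigl(Mk_j\lambda(I\cap R)\bigr)\le qk_j \tag{4}$$

for every $j>\tau M$. This holds for $\tau=0$ with $R=\emptyset$.

For $\tau=T$, it is impossible. In that case $\lambda(R)=1$, so each of the $k_N$ open cells occupied at step $N$ contributes $e^{M/q}>q$ to $\Phi_N$. It remains to show that the invariant can be carried through one round.

*Spreading the teams.* During a round, $R$ and the guards for the remaining steps do not change. Neither does $i^+$. For a set $S$ of active teams and an $i^+$-cell $J$, let $n_u(S,J)$ be the number of teams in $S$ whose $u$-th member lies in $J$.

Let $i$ be the $t$-th step of the round, so that each active team has $t$ members. We maintain distinct sectors $A_1,\dots,A_{t-1}$ such that, for each $u<t$, the $u$-th member of every active team lies in $A_u$. We also maintain

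$$n_u(S,J)\le2qg^{t-1}k_i\,\lambda(J\setminus R)\qquad\text{for all $i^+$-cells }J, \tag{5}$$

for each $u<t$, with $S$ the set of all active teams. These conditions are vacuous for $t=1$.

Color each active team by the sequence of $i^+$-cells in which its members lie. There are at most $Q_i$ colors. Discard the following teams.

- The teams in the exceptional set given by (C3). There are at most $k_i/8$.
- The teams whose newest member lies in $A_1\cup\dots\cup A_{t-1}$. There are at most $Mqk_i/D\le k_i/8$, since a sector has $qk_i/D$ cells.
- The teams whose newest member has a cell $I$ with $\lambda(I\cap R)>\lambda(I)/2$. Each such cell contributes more than $e^{M/(2q)}=e^{b+5}>8q$ to $\Phi_i$. By (4), there are at most $k_i/8$.

At least $k_i/2$ teams remain. So there is a new sector $A_t$ and a set $U$ of remaining teams whose newest members lie in $A_t$, with

$$|U|\ge \frac{k_i}{2D}=\frac{2k_i}{g}. \tag{6}$$

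The newest members of these teams occupy disjoint cells, each with length at least $1/(2qk_i)$ outside $R$. Hence $n_t(U,J)\le2qk_i\lambda(J\setminus R)$. It follows that (5) holds for $S=U$ and all $u\le t$.

Suppose $t<M$, and put $\alpha=gk_{i+1}/k_i\le1$. From each color that occurs $n$ times in $U$, take $\lfloor\alpha n\rfloor$ teams of $U$. If $\alpha=1$, this takes $|U|\ge2k_{i+1}$ teams. Otherwise, by (6) and (C2), it takes at least $\alpha|U|-Q_i\ge k_{i+1}$ teams. Let $Y$ consist of exactly $k_{i+1}$ of the teams taken.

By (C3), some $X\in\mathcal F_i$ has the same colors as $Y$, with the same multiplicities. Move to the child indexed by $X$. The color of a team determines its sectors, so the sector condition holds there. For $u\le t$, we also have

$$n_u(X,J)=n_u(Y,J)\le\alpha\, n_u(U,J)\le2qg^tk_{i+1}\lambda(J\setminus R).$$

This is (5) for the next step.

*Choosing the guards.* Now suppose $t=M$, so that $i^+=i+1$. For $j>i$ and a $j$-cell $I$, let $p(I)$ be the fraction of teams in $U$ that have a member lying in $I$. The cell $I$ meets at most one of $A_1,\dots,A_M$, so only one position in the teams can contribute to $p(I)$. By (5) and (6), every $i^+$-cell $J$ satisfies

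$$p(J)\le qg^M\lambda(J\setminus R)=T\lambda(J\setminus R).$$

We can therefore choose a finite union of intervals $R'$, disjoint from $R$, with $\lambda(J\cap R')=p(J)/(TM)$ for every such $J$.

Each team has members in $M$ different $i^+$-cells. Thus $\sum_Jp(J)=M$ and $\lambda(R')=1/T$. For $j>i$, a team has at most one member in any $j$-cell $I$. Summing over the $i^+$-cells in $I$ gives

$$p(I)=TM\lambda(I\cap R').$$

For each $j>i$, draw $k_j/T$ teams independently and uniformly from $U$, and call the resulting set $Y_j$. The probability that no member of these teams lies in a given $j$-cell $I$ is

$$(1-p(I))^{k_j/T}\le\exp\bigl(-Mk_j\lambda(I\cap R')\bigr).$$

Replacing $R$ by $R\cup R'$ multiplies the term of $I$ in (4) by $\exp(Mk_j\lambda(I\cap R'))$. Hence making this replacement and adding $Y_j$ to $\mathcal B_j$ does not increase $\Phi_j$ in expectation. For each $j$ separately, fix an outcome $Y_j$ for which $\Phi_j$ does not increase.

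The union $Y=\bigcup_{j>i}Y_j$ avoids the exceptional set and has size at most $2k_{i+1}/T\le k_{i+1}$. By (C3), it has a color-preserving bijection onto some $X\in\mathcal F_i$. Let $X_j$ be the image of $Y_j$. The members of the teams in $X_j$ lie in exactly the same $j$-cells as those of the teams in $Y_j$.

Move to the child indexed by $(X_j)_{j>i}$ and replace $R$ by $R\cup R'$. This restores the invariant with $\tau$ increased by one. ∎

### D. Realizing the conflicts in a square

To obtain a broadcast network, we add stations called *relays*, so that conflicting terminals share a neighbor. Relays are themselves vertices of $G^2$. They must neither destroy perfection nor greatly enlarge the cliques containing a terminal.

Give each node $\nu$ of the tree one additional child $\nu^*$. This *auxiliary leaf* holds the same teams as $\nu$ and creates no terminal. For any node $\nu$ of the enlarged tree, let $P_\nu$ be the set of terminals present at $\nu$ but not created there. Two nodes are *comparable* if they are equal or one is an ancestor of the other. The network $G$ consists of the terminals together with the following relays and links.

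1. Each original node $\nu$ has $M$ relays. The $x$-th relay is linked to the $x$-th member of every team at $\nu$, provided that this member exists and belongs to $P_\nu$.
2. If $\nu$ is an original node at depth $i$, label its teams by distinct binary strings of length $\log_2(4k_i)$. The leaf $\nu^*$ has one relay for each bit position $h$ and each pair $x,y\in[M]$. This relay is linked to the $x$-th member of every team whose $h$-th bit is $0$, and to the $y$-th member of every team whose $h$-th bit is $1$, whenever these members exist.
3. Any two relays at comparable nodes are linked.

A relay at $\nu$ is linked to at most one member of each team at $\nu$. The terminals linked to at least one relay at $\nu$ are exactly those in $P_\nu$. Any two terminals in different teams at an original node $\nu$ share a relay at $\nu^*$. Finally, a relay at the root is linked to all other relays. So $G$ is connected, and $G^2$ is described as follows.

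- The terminals induce $H$.
- The relays form a clique.
- A relay at $\nu$ is adjacent to a terminal $s$ if and only if $s\in P_\mu$ for some node $\mu$ comparable with $\nu$.

**Lemma 2.** *The graph $G^2$ is perfect and has no long hole. Its induced subgraph $H$ is weakly chordal.*

*Proof:* Let $Z$ be an induced subgraph of $G^2$ with no dominated vertex and no clique cutset. We show that the terminals in $Z$ form a clique.

Suppose $s$ and $s'$ are teammates and $s$ was created first. Wherever $s'$ is present, $s$ is present in the same team. Also, $s'\in P_\mu$ implies $s\in P_\mu$. Hence $s$ dominates $s'$, and $Z$ contains no two teammates.

Suppose now that $s$ and $s'$ are nonadjacent terminals in $Z$. They are not teammates, so they are never present at the same node. Let $\nu$ be the node creating $s$, and assume that $s'$ is created at no greater depth. Then $s'$ is absent from the entire subtree rooted at $\nu$, since otherwise it would be present at $\nu$.

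Let $W$ be the set of terminals of $Z$ created in that subtree. Let $K$ consist of the terminals of $Z$ in $P_\nu$, together with the relays of $Z$ at nodes comparable with $\nu$. The terminals in $K$ belong to distinct teams at $\nu$, so $K$ is a clique by the description of $G^2$.

Consider a neighbor in $Z$ of a terminal in $W$. If it is a terminal, it is present somewhere in the subtree, so it belongs to $W$ or to $P_\nu$. If it is a relay, its node is comparable with a node of the subtree, and hence with $\nu$. In both cases it lies in $W\cup K$. Since $s\in W$ and $s'\notin W\cup K$, the set $K$ is a clique cutset. This is a contradiction.

Thus $Z$ is the union of a clique of terminals and a clique of relays. A minimal imperfect graph or a long hole has no dominated vertex and no clique cutset, and is not the union of two cliques. So $G^2$ contains neither. The complement of a long hole also has no dominated vertex and no clique cutset, and it is not a clique. So it does not occur in $H$. ∎

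Each branch that keeps a terminal makes that terminal adjacent to more relays. To control the clique sizes, we need rich families in which each element appears in few sets. They are obtained by the usual probabilistic construction of dispersers [11].

**Lemma 3.** *Fix $m$ and $Q$. For all sufficiently large $k$, there is an $(m,Q)$-rich family on $[k]$ in which each element belongs to $O(\sqrt k)$ sets. The implied constant depends only on $m$.*

*Proof:* Draw $n=\lceil k^{3/2}\rceil$ subsets of size $m$ independently and uniformly. Let $\mathcal F$ consist of all their subsets.

Given a coloring, let $E$ be the union of the color classes of size less than $k/(8Q)$. Then $|E|\le k/8$. Fix $Y\subseteq[k]\setminus E$ with $|Y|\le m$, and assume $k\ge16Qm$.

Generate one random subset element by element. Whatever has been drawn so far, the next element has any prescribed color occurring in $Y$ with probability at least $1/(8Q)-m/k\ge1/(16Q)$. So the subset contains a color-preserving copy of $Y$ with probability at least $(16Q)^{-m}$.

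There are at most $(2Q)^k$ pairs consisting of a coloring and a set $Y$. The probability that $\mathcal F$ is not rich is therefore at most

$$(2Q)^k\exp\bigl(-n(16Q)^{-m}\bigr),$$

which tends to zero. By the Chernoff bound, the probability that some element lies in more than $2nm/k$ of the drawn sets is at most $k\exp(-nm/(3k))$, which also tends to zero. If neither event occurs, $\mathcal F$ is rich and each element lies in at most $2^{m+1}nm/k$ of its sets. ∎

*Proof of Theorem 2:* Put $k_N=T$, and choose $k_i$ and $\mathcal F_i$ for $i=N-1,\dots,1$ in that order. When $k_i$ is chosen, $k_{i+1}$ and $Q_i$ are already fixed. So is the number $F$ of relays in the subtree of an original node at depth $i+1$. Take a large power of two $k_i\ge\max\{gk_{i+1},Q_i\}$, and obtain $\mathcal F_i$ from Lemma 3.

Conditions (C1) and (C3) hold. If $M$ does not divide $i$, then $k_{i+1}\ge Q_{i+1}=Q_i$, so (C2) holds as well.

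Let $s$ be created at a node $\nu$ of depth $i$. A relay adjacent to $s$ in $G^2$ lies at $\nu$, at an ancestor of $\nu$, at $\nu^*$, or in the subtree of an original child of $\nu$ that keeps $s$. Each member of $\mathcal F_i$ gives rise to at most $2^{Nk_{i+1}}$ children. The number of these relays is therefore at most

$$NM+M^2\log_2(4k_i)+2^{Nk_{i+1}}F\cdot O\bigl(\sqrt{k_i}\bigr).$$

We take $k_i$ large enough that this is at most $k_i$. Together with (3), this gives $\omega_s\le4k_i$.

Suppose that $b$ extra bits suffice. By (2), each step-$i$ terminal has resolution at most $\log_2(4k_i)+b=\log_2(qk_i)$. Extending its state to exactly this length gives an assignment forbidden by Lemma 1. The required properties of $G^2$ follow from Lemma 2. ∎

For $b\ge4$, these networks cannot be unit disk graphs, by a standard reuse pattern. Tile the plane with squares of side $1/\sqrt2$ and color them periodically in a $4\times4$ pattern. The stations in one square form a clique, and distinct squares of the same color are more than distance $2$ apart. Using four bits for the color, followed by an index within the square, shows that four extra bits always suffice for unit disk networks.

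## IV. Extension to Multicast

In this section, stations with $D_r=\emptyset$ are allowed. Such stations only listen and are not vertices of the conflict graph. They create conflicts without enlarging cliques, so Lemma 3 is not needed and the numbers $k_i$ can grow geometrically.

Let $\beta(w)$ be the least $b$ such that $b$ extra bits suffice for every multicast instance whose conflict graph is perfect and has clique number at most $w$.

**Theorem 3.** *As $w\to\infty$,*

$$(1-o(1))\log_2\log_2\log_2w\;\le\;\beta(w)\;\le\;\lceil\log_2\lceil\log_2w\rceil\rceil.$$

*The lower bound holds even if the conflict graph is required to be weakly chordal.*

*Proof:* The upper bound is Theorem 1. For the lower bound, fix $b$, let $k_i=Tg^{N-i}$, and let $\mathcal F_i$ contain all subsets of $[k_i]$ of size at most $k_{i+1}$. Conditions (C1)–(C3) hold. By Lemma 2, the resulting graph $H$ is perfect and weakly chordal.

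Form a network from the terminals by adding, for each edge of $H$, a listening station linked to its two endpoints. Let every terminal send to all its neighbors. The conflict graph is exactly $H$. By (3), a configuration satisfying (2) would give each step-$i$ terminal resolution at most $\log_2(qk_i)$. By Lemma 1, $b$ extra bits do not suffice.

The clique number of $H$ is at most $3k_1=3Tg^{TM}$. Since $M=O(2^b(b+1))$ and $\log_2g=O(b+1)$, there is an absolute constant $c_0\ge1$ such that

$$\log_2\log_2(3k_1)\le c_0\,2^b(b+1)^2.$$

Given a large $w$, put $x=\log_2\log_2\log_2w$ and $b=\lfloor x-2\log_2x-\log_2c_0\rfloor$. Then $b+1\le x$, so $c_02^b(b+1)^2\le2^x$ and $3k_1\le w$. Hence $\beta(w)>b=(1-o(1))x$. ∎

## V. General Slot Structures

It is pointed out in [1] that states need not be binary and that slots need not have equal lengths. Stations may also reclaim idle slots. The next result covers all such variants, provided that the number of transmissions per station in a cycle stays bounded. Here a *schedule* assigns a subset of $[0,1)$ to each station, with disjoint subsets for conflicting stations.

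**Theorem 4.** *For every $c\in(0,1]$ and every integer $m\ge1$, there is a network whose square is perfect and has no long hole, with the following property. No broadcast schedule gives every station $r$ a union of at most $m$ intervals of total length at least $c/\omega_r$.*

*Proof:* Take the network of Theorem 2 with $b=\lceil\log_2(4m/c)\rceil$, and suppose such a schedule exists. Each station $r$ has an interval of length $x\ge c/(m\omega_r)$. Choose $l_r$ with $x/4<2^{-l_r}\le x/2$. The interval contains a slot of resolution $l_r$, and $l_r\le\lceil\log_2\omega_r\rceil+b$. These slots form a collision-free configuration satisfying (2), a contradiction. ∎

By contrast, $c=1/2$ and $m=1$ are achievable on every network with a chordal square [1]. On every network with a perfect square, $c=1$ is achievable if $m$ is unrestricted [3].

## VI. Conclusion

We have shown that the clique rule for multi-resolution scheduling cannot be extended from chordal squares to perfect squares with any constant loss in rate. The loss is already unbounded when the only chordless cycles in the square have four vertices. Other slot boundaries, or a bounded number of slots per station, do not remove it.

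The exact growth rate remains open. For multicast on perfect conflict graphs, the worst-case number of extra bits lies between a triple and a double logarithm of the clique number. For broadcast, our networks have much larger cliques, and it would be useful to know whether the lower bound of Theorem 3 holds there as well.

## References

[1] K. H. Hui, D. Guo, and R. A. Berry, "Medium access control for wireless networks with peer-to-peer state exchange," arXiv:1107.1829, 2011.

[2] N. Alon and B. Mohar, "The chromatic number of graph powers," *Combin. Probab. Comput.*, vol. 11, 2002.

[3] T. Kelly and L. Postle, "Fractional coloring with local demands," arXiv:1811.11806, version of November 2018.

[4] A. Amir, O. Kapah, T. Kopelowitz, M. Naor, and E. Porat, "The family holiday gathering problem or fair and periodic scheduling of independent sets," arXiv:1408.2279, 2014.

[5] S. V. Pemmaraju, S. Penumatcha, and R. Raman, "Approximating interval coloring and max-coloring in chordal graphs," *ACM J. Exp. Algorithmics*, vol. 10, 2005.

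[6] J. M. Robson, "An estimate of the store size necessary for dynamic storage allocation," *J. ACM*, vol. 18, 1971.

[7] T. Krawczyk and B. Walczak, "On-line approach to off-line coloring problems on graphs with geometric representations," *Combinatorica*, vol. 37, 2017.

[8] P. Charbit, I. Penev, S. Thomassé, and N. Trotignon, "Perfect graphs of arbitrarily large clique-chromatic number," arXiv:1506.08628, 2015.

[9] R. B. Hayward, "Weakly triangulated graphs," *J. Combin. Theory Ser. B*, vol. 39, 1985.

[10] M. C. Golumbic, *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

[11] M. Sipser, "Expanders, randomness, or time versus space," *J. Comput. Syst. Sci.*, vol. 36, 1988.
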